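# Designing Networks of Dissipative Neurons with a Globally Attracting Spike Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memmesheimer and Timme determined all networks of spiking oscillators that have a given periodic spike pattern as an invariant solution. Can the coupling strengths be chosen so that the network also reaches the pattern from every initial state? We study this question for fixed, heterogeneous, strictly dissipative neurons with fixed positive delays. First, we extend the invariance constraints by explicit sufficient conditions for global exponential attraction. They apply to feed-forward networks with self-interactions and weak inhibitory feedback. Second, we solve the extended constraints if the self-interaction delays obey simple bounds and suitably connected neurons that fire once per period supply sufficiently dense input to all others. If every neuron fires once and has such a self-interaction, a connectivity permits global attraction exactly when it contains a directed spanning tree. Third, under uniform bounds on neuron parameters, self-interaction delays and inter-spike intervals, O(T log(NT)) auxiliary neurons make any pattern of N neurons and period T globally attracting. For auxiliary neurons that fire once, large N and worst-case delays, this order is necessary even for invariance.

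## 1 Can a designed pattern be the only long-term dynamics?

A network that generates a sequence of precisely timed spikes should find that sequence by itself and recover it after a disturbance. Invariance of the sequence guarantees neither.

The main theorem of Memmesheimer and Timme [1, Sec. 3.2], see also [2], settles invariance. For given neurons and delays, the networks that exhibit a periodic pattern are the solutions of a finite system of firing conditions and silence conditions. For *simple* patterns, in which each of the $N$ neurons fires once per period, the solutions contain a manifold of dimension $N(N-1)$ under two conditions on the self-interaction delays [1, Sec. 3.3]. The pattern may be unstable in such a network, and designing its stability and its basin of attraction was left open [1, Sec. 7.2].

Later work treats local stability. Non-degenerate patterns are stable in inhibitory networks with concave rise functions [3], but basins in inhibitory networks can be very small [4]. Learning and optimization methods produce stable patterns in numerical experiments [5–7]. For rings of phase oscillators, weights can be computed that destabilize competing twisted states, although other attractors may survive [8]. Global theorems concern special states such as synchrony, often with a phase response chosen for the purpose [9–12], or give convergence to some periodic orbit that is not prescribed [13,14]. We know of no global result for prescribed patterns with given neurons and delays.

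Here we strengthen invariance to attraction of every initial state. As in [1], only the coupling strengths are varied. We require strictly dissipative neurons, which include the concave leaky integrate-and-fire and Mirollo–Strogatz models. We also need neurons that fire once per period and bounds on self-interaction delays. The positive delays between different neurons may be arbitrarily long.

Section 2 defines the model. Section 3 gives sufficient constraints for global attraction (Theorem 5) and solves them for patterns with multiple spikes and silent neurons (Theorem 9). Section 4 gives an exact condition on the connectivity for simple patterns. Section 5 treats random patterns and auxiliary neurons. Section 6 lists the design steps, and Section 7 concludes.

Several ingredients are known. Contraction by inhibition underlies [3,13,14], and firing maps of forced neurons go back to [15]. Convergence is propagated along trees and acyclic graphs in [11,12], and a spanning tree is the familiar minimal connectivity for synchronization [16]. An estimate related to Lemma 2 appears in [17]. What we add is control of trajectories far from the pattern, which may skip or insert spikes.

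## 2 Model networks of dissipative neurons

### 2.1 Potentials and phases

Between events, the potential of neuron $l$ obeys $dV_l/dt=f_l(V_l)$. At the threshold $V_l=1$ the neuron fires and is reset to $0$. After a delay $\tau_{ml}>0$ its pulse adds $\varepsilon_{ml}$ to $V_m$. Throughout, neurons are *strictly dissipative*:

$$f_l\in C^1((-\infty,1]),\qquad f_l>0,\qquad f_l'<0,\qquad \lim_{V\to-\infty}f_l(V)=\infty. \tag{1}$$

Examples are $f=I-\gamma V$ with $I>\gamma>0$, and $f=e^{-bV}/(ab)$ with $a,b>0$.

Simultaneous events are treated as in [1]. Simultaneous pulses are summed. A supra-threshold pulse causes a spike and a reset to $0$. If a neuron reaches threshold by itself at a reception time, it fires first and then receives the pulse, without firing twice.

An *initial state* at time $0$ consists of arbitrary potentials below $1$ and any finite set of pulses in transit. Those on the link $l\to m$ arrive in $(0,\tau_{ml}]$. As the delays are positive, each initial state determines a unique solution for all future times.

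We drop the neuron index where possible. The rise function $U:(B,\Theta]\to(-\infty,1]$ solves $U'=f(U)$, $U(0)=0$. Here $\Theta$ is the free period and $B\in[-\infty,0)$. The phase $\phi=U^{-1}(V)$ grows at unit speed, and a subthreshold pulse maps it to $H_\varepsilon(\phi)=U^{-1}(U(\phi)+\varepsilon)$. We have

$$\partial_\phi H_\varepsilon=\frac{f(V)}{f(V+\varepsilon)},\qquad \partial_\varepsilon H_\varepsilon=\frac1{f(V+\varepsilon)}. \tag{2}$$

For $\varepsilon<0$ it follows that $0<H_\varepsilon'<1$, and that the retardation $D_\varepsilon(\phi)=\phi-H_\varepsilon(\phi)$ is positive and increases with $\phi$ and $|\varepsilon|$. The free flow preserves the order of two potentials and does not increase their distance.

### 2.2 Invariance vs. attraction

A pattern of period $T$ prescribes increasing spike times $t_{l,k}$, $k\in\mathbb Z$, with $t_{l,k+K_l}=t_{l,k}+T$. Silent neurons have no spikes, and we set $K_l=0$ for them. Let $M=\sum_lK_l$.

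A *connectivity* $\mathcal G$ is a set of allowed links, and a network *on* $\mathcal G$ has zero coupling on all other links. A link is *coincident* if, in the pattern, it delivers a pulse exactly at a firing time of its target.

**Definition 1.** A network is *admissible* if it has a $T$-periodic solution with exactly the prescribed spikes. It is *attracting* if in addition:

1. From every initial state, the silent neurons eventually stop firing, and the spikes of the others can eventually be labeled consecutively as $s_{l,k}$ with $s_{l,k}-t_{l,k}\to c$ exponentially. The shift $c$ is common to all neurons.
2. The periodic solution is stable. A sufficiently small perturbation of potentials and arrival times, made between events, moves all later spikes arbitrarily little and neither creates nor removes any.

## 3 Network design: Restricting admissible networks to attracting ones

### 3.1 Self-interaction shifts the reset

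Call a neuron *tuned* if we use its self-link, with $\tau:=\tau_{ll}<\Theta$ and $U(\tau)+\varepsilon_{ll}<1$. Put

$$S=H_{\varepsilon_{ll}}(\tau),\qquad R=S-\tau,\qquad P=\Theta-R,\qquad \sigma=1-\max\{U(\tau),U(S)\}>0.$$

In isolation, the neuron can fire with period $P$. Every $P\in(\tau,\Theta-B+\tau)$ is obtained from

$$\varepsilon_{ll}=U(\Theta-P+\tau)-U(\tau). \tag{3}$$

An *untuned* neuron has no self-interaction. For it we put $\tau=R=S=0$ and $P=\Theta$.

**Lemma 2.** *Suppose that, from some time on, the excitatory pulses a tuned neuron receives from other neurons sum to less than $\sigma$ in every closed interval of length $\tau$. Then eventually all its inter-spike intervals exceed $\tau$.*

*Proof.* Consider a late spike at time $s$. Until the next spike, and for $t\le s+\tau$, the potential is at most $U(t-s)$ plus the excitation applied since the spike. With at most one self-pulse, this bound is below $1$. An interval of length at most $\tau$ therefore uses at least two self-pulses.

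Count the self-pulses sent but not yet applied just after each spike. A short interval lowers this count, so short intervals cannot continue forever. After an interval longer than $\tau$ the count is one, and all later intervals are long. ∎

From then on at most one self-pulse is in transit, and it is subthreshold. If it is due after a time $r$, define the *anticipated phase*

$$\psi=H_{\varepsilon_{ll}}(\phi+r)-r.$$

If none is in transit, or the neuron is untuned, put $\psi=\phi$ and $r=0$. Thus $\Theta-\psi$ is the time to the next spike in the absence of further input from other neurons. The variable $\psi$ grows at unit speed, does not jump when the self-pulse arrives, and is reset to $R$ at each spike.

**Lemma 3.** *In this regime, pulses from other neurons act as follows.*

1. *Changing the strength of a subthreshold pulse by $\delta$ changes the resulting $\psi$ by at most $|\delta|/f(1)$.*
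2. *Suppose all input from other neurons is inhibitory. A pulse $\varepsilon<0$ maps any $\psi>S$ to $H_\varepsilon(\psi)$. It lowers any $\psi\le S$ by an amount in $[0,D_\varepsilon(S)]$.*
3. *If $U(\phi)\ge v$ and $U(\psi+r)\ge v$, a subthreshold pulse $\varepsilon>0$ raises $\psi$ by at least $\varepsilon f(1)/f(v)^2$.*

*Proof.* The pulse acts by

$$\psi\mapsto H_{\tilde\varepsilon}(\psi+r)-r,\qquad \tilde\varepsilon=U(H_\varepsilon(\phi)+r)-U(\phi+r). \tag{4}$$

By (2), $d\tilde\varepsilon/d\varepsilon$ lies between $f(1)/f(V+\varepsilon)$ and $1$. Using (2) again gives parts 1 and 3.

In part 2, a self-pulse in transit implies $\phi+r\le\tau$, hence $\psi+r\le S$. The claim follows from $|\tilde\varepsilon|\le|\varepsilon|$ and the monotonicity of $D$. ∎

### 3.2 Constraints that ensure global attraction

Like the constraints of [1], the additional ones are imposed neuron by neuron. We distinguish five roles. "Input" means input from other neurons.

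**(a) Pacemaker.** The neuron is tuned with $P=T$ and has no input.

**(b) Driven neuron.** The neuron is tuned or untuned and has any $K_l\ge1$. In the pattern it receives input pulses $\varepsilon_j<0$ at distinct times

$$\theta_1<\dots<\theta_J<\theta_{J+1}=\theta_1+T.$$

None arrives at a firing time, and every inter-spike interval contains one at least. Let $\Delta_j=\theta_{j+1}-\theta_j$. Let $n_j\in\{0,1\}$ count the neuron's spikes in $(\theta_j,\theta_{j+1})$, with labels chosen so that $n_J=1$. Let $\psi_j$ be its anticipated phase just before $\theta_j$ in the pattern. Define

$$h_j(x)=x-D_{\varepsilon_j}(\max\{x,S\}),\qquad G_j(x)=h_j(x)+\Delta_j-n_jP.$$

Two test sequences start from reset and from threshold:

$$a_1=R,\qquad b_1=\Theta,\qquad a_{j+1}=G_j(a_j),\qquad b_{j+1}=G_j(b_j).$$

For $j=1,\dots,J$ we require

$$h_j(\psi_j)\ge S,\qquad b_{j+1}<\Theta,\qquad a_{j+1}>R\ \text{ whenever } n_j=1. \tag{5}$$

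**(c) Silent neuron.** The neuron is untuned and receives $J\ge1$ pulses $\varepsilon_j<0$ per period at distinct times. With $b_1=\Theta$ we require

$$b_{j+1}:=H_{\varepsilon_j}(b_j)+\Delta_j<\Theta,\qquad j=1,\dots,J. \tag{6}$$

In the last two roles the neuron is tuned and fires once per period. It has a single input, of strength $\varepsilon$, from a tuned neuron $m$ that also fires once.

**(d) Inhibited follower.** Here $\varepsilon<0$, and in the pattern the pulse arrives a time $x^*\in(0,P)$ after the follower's spike. A pulse arriving a time $x$ after a spike produces an inter-spike interval $P+E(x)$, where

$$E(x)=\begin{cases}S-H_{\varepsilon_{ll}}(H_\varepsilon(x)+\tau-x),&0\le x\le\tau,\\ D_\varepsilon(R+x),&\tau\le x\le P.\end{cases}$$

The value at $P$ is the left limit. The function $E$ is continuous, and by (2) its slope has a positive lower bound on both pieces. We require

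$$E'\le\tfrac12,\qquad |\varepsilon|<Tf(1). \tag{7}$$

**(e) Triggered follower.** Here $\varepsilon>0$ and the link is coincident. With $v=\min\{0,U(S)\}-1$ and $\kappa=f(1)/f(v)^2$, we require

$$(1+\tau/\tau_{mm})\,\varepsilon<\sigma,\qquad 0<P-T<\kappa\varepsilon. \tag{8}$$

**Definition 4.** A *backbone* is an admissible network with one pacemaker in which every other neuron has one of the roles (b)–(e). Its links between different neurons must form an acyclic graph, and none may leave a silent neuron.

A *$\delta$-modification* of a backbone is an admissible network whose couplings differ from it by at most $\delta$, and whose additional links are inhibitory and not coincident. Self-links of tuned neurons always count as backbone links.

Modifications may be fully recurrent. Our main result is the following.

**Theorem 5.** *For every backbone of strictly dissipative neurons there is a $\delta>0$ such that the backbone and all its $\delta$-modifications are attracting.*

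*Proof.* Constants in $O(\delta)$ depend only on the backbone. The symbols $R,S,P$ keep their backbone values, from which the actual values differ by $O(\delta)$. An additional self-link of an untuned neuron is treated like any other additional input.

Say that neuron $l$ *$\rho$-follows* the pattern on an interval, with shift $c$, if there is a sequence with $|s_{l,k}-t_{l,k}-c|\le\rho$ whose terms in the interval are exactly the neuron's spikes there. For a silent neuron this means that it does not fire there.

*Step 1: Every trajectory eventually obeys uniform bounds.* Lemma 2 applies to the tuned neurons in roles (a), (b) and (d). For small $\delta$ it then applies to those in role (e), by (8) and induction along the backbone. Untuned neurons have inter-spike intervals of at least $\Theta$. So eventually each neuron receives a bounded number of pulses in any closed unit interval, with total inhibition at most some $Z$.

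Choose $v_0<0$ with $f(v_0)\ge Z+1$. Below $v_0$ the potential rises at a rate of at least $Z+1$, whereas pulses remove at most $Z(t+1)$ in time $t$. The potential therefore reaches $v_0$ or resets, and afterwards stays at least $v_0-Z$. Hence $\psi$ is eventually bounded below.

These bounds are independent of the initial state and of small $\delta$. We consider only times at which they hold. By Lemma 3(1), the additional links then change $\psi$ by $O(\delta)$ per period.

*Step 2: Each neuron locks to its input.* We claim that for each neuron other than the pacemaker and each $\rho>0$ there is a time $L$ with the following property for all small $\delta$. If its presynaptic backbone neurons $\delta$-follow on $[t_0,t_1]$ with a common shift, then it $\rho$-follows on $[t_0+L,t_1]$ with that shift.

We take the shift to be zero. By causality we may continue the input past $t_1$ with the same accuracy.

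*Role (b).* By (5), $\psi_j>S$, so $G_j(\psi_j)=\psi_{j+1}$. The map $h_j$ has slope in $(0,1]$, and slope less than $1$ on $(S,\Theta]$. On any bounded range there is thus a $q<1$ with

$$|h_j(x)-h_j(\psi_j)|\le q|x-\psi_j|. \tag{9}$$

Extend the labels periodically. Let $x_j$ be the actual anticipated phase on which pulse $j$ acts, and put $e_j=x_j-\psi_j$. The key observation is:

$$\text{up to }O(\delta),\text{ the value after pulse }j\text{ lies between }h_j(x_j)\text{ and }h_j(\psi_j). \tag{10}$$

Indeed, for $\delta=0$, Lemma 3(2) gives the value $h_j(x_j)$ if $x_j>S$. If $x_j\le S$, it gives a value in $[h_j(x_j),S]$, and $S\le h_j(\psi_j)$. Changing $S$ and $\varepsilon_j$ by $O(\delta)$ changes these bounds by $O(\delta)$.

We first show that the trajectory enters the range between the test sequences. If the neuron fires between pulses $j$ and $j+1$, then $x_{j+1}\ge R-O(\delta)$, so $e_{j+1}\ge-P-O(\delta)$. If it does not fire, (10) gives

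$$e_{j+1}\ge\min\{e_j,0\}+n_jP-O(\delta). \tag{11}$$

In both cases $e_{j+1}\ge\min\{e_j+n_jP,-P\}-O(\delta)$. Over a period this gives

$$e_{j+J}\ge\min\{e_j+P,-P\}-O(\delta).$$

By Step 1, after a bounded number of periods $e_j\ge-P-O(\delta)$ at the last pulse of a period. There $n_j=1$. Whether or not the neuron now fires, (11) and $\psi_1\ge R$ show that the next period starts with

$$R-O(\delta)\le x_1<\Theta.$$

Now suppose $a_j-O(\delta)\le x_j\le b_j+O(\delta)$. Monotonicity gives $a_j\le\psi_j\le b_j$. By (10), the value after pulse $j$, plus $\Delta_j-n_jP$, lies within $O(\delta)$ of $[a_{j+1},b_{j+1}]$. Since $b_{j+1}<\Theta$, the neuron fires at most $n_j$ times before the next pulse. If $n_j=1$, then $a_{j+1}>R$ forces it to fire.

So it fires exactly $n_j$ times, and the bounds on $x_{j+1}$ follow. At the end of the period $x_{J+1}\in(R,\Theta)$ for small $\delta$, and the argument repeats. By (9) and (10), from now on

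$$|e_{j+1}|\le q|e_j|+O(\delta).$$

A spike between pulses $j$ and $j+1$ deviates from its prescribed time by at most $|e_{j+1}|+O(\delta)$. This proves the claim.

*Role (c).* At any pulse labeled $1$ the phase is below $b_1=\Theta$. By monotonicity and (6), it is then at most $b_{j+1}+O(\delta)<\Theta$ between pulses $j$ and $j+1$. The neuron stays silent.

*Role (d).* As long as the neuron does not fire, $\psi$ gains at least $T-|\varepsilon|/f(1)-O(\delta)>0$ per period. So it fires within a bounded time.

Suppose it has fired since the previous backbone pulse, and the next one arrives a time $x$ after its last spike. Then $0\le x\le P+O(\delta)$, and we may assume $x\le P$ at the cost of another error $O(\delta)$. Admissibility gives $E(x^*)=T-P$. By (7),

$$\Gamma(x)=x+T-P-E(x)$$

is an increasing contraction with fixed point $x^*$. It maps $[0,P]$ into a compact subset of $(0,P)$. The neuron therefore fires exactly once before the following pulse, which arrives a time $\Gamma(x)+O(\delta)$ after that spike. Iteration proves the claim.

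*Role (e).* The inhibitory input is $O(\delta)$ per period, so the neuron fires within a bounded time. Suppose it has fired at or since the previous backbone pulse. The next pulse then finds $\psi\ge R-O(\delta)$, and Lemma 3(3) applies with the $v$ in (8). This pulse either triggers a spike or raises $\psi$ to some $\psi'\in[\psi+\kappa\varepsilon,\Theta)$.

In the second case, (8) shows that $\psi'+T$ lies in $(\Theta,\Theta+P)$, at a fixed distance from both ends. The neuron thus fires exactly once before the following pulse. That pulse finds an anticipated phase of at least

$$\psi+\kappa\varepsilon-(P-T)-O(\delta).$$

This is a fixed gain, so after a bounded number of periods a pulse triggers a spike.

The next pulse finds $\psi=\Theta-(P-T)+O(\delta)$, with no spike in between, and by (8) it triggers a spike again. From then on, the spike times are exactly the reception times.

*Step 3: The whole network comes close to the pattern.* The pacemaker eventually has inter-spike intervals $T+O(\delta)$. On a late interval of any fixed length, it therefore $O(\delta)$-follows with some shift.

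Fix an accuracy $\rho$ and a duration. Go backwards through the acyclic backbone. At each neuron, Step 2 specifies an accuracy and an additional duration required of its predecessors. This ends with one accuracy and one duration required of the pacemaker, both independent of $\delta$. Hence, for small $\delta$, every trajectory has an interval of the chosen duration on which all neurons $\rho$-follow with a common shift and all spikes in role (e) are triggered.

*Step 4: Small deviations decay.* While deviations from a common shift remain small, silent neurons remain silent and triggered followers remain triggered, by Step 2.

The other neurons receive no pulse at a prescribed firing time. Near the pattern, $s_{l,k+1}$ is therefore a function $F_{l,k}$ of $s_{l,k}$ and of the sending times of the pulses received in between. Pulses that are simultaneous in the pattern may arrive in any order, and they are subthreshold in every order. Each order holds on a convex set of time vectors. On that set $F_{l,k}$ is built from maps $H$, so it is jointly $C^1$ in times and couplings. The formulas agree on common boundaries.

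Consequently, on a neighborhood independent of $\delta$, the difference between $F_{l,k}$ for the modification and for the backbone has a Lipschitz constant $\lambda$ in the maximum norm, with $\lambda\to0$ as $\delta\to0$. This difference vanishes on every time shift of the pattern, since both networks are admissible.

For a shift $c$, put $u_{l,k}=|s_{l,k}-t_{l,k}-c|$. While these numbers are small,

$$u_{l,k+1}\le q_l\,u_{l,k}+A\max_{\text{backbone input}}u+\lambda\max_{\text{all arguments}}u. \tag{12}$$

Here $A\ge1$ bounds the Lipschitz constants of the backbone maps. For the pacemaker, $q_l=1$ and the second term is absent. In roles (b) and (d) we have $q_l<1$, by (9) and the contraction of $\Gamma$. In role (e) we have $q_l=0$.

Let $W=T+\max_{l,m}\tau_{lm}$. All arguments of $F_{l,k}$ have prescribed times in $[t_{l,k+1}-W,t_{l,k+1})$. Consider the spikes with prescribed times in a window $[t-W,t)$. Choose $c$ so that the last pacemaker spike in it has $u=0$, and call the largest $u$ in the window its *spread* $\eta$.

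Iterate (12) with equality, in order of prescribed times, starting from $0$ for that pacemaker spike and $1$ for all others in the window. The resulting numbers, multiplied by $\eta$, bound the later deviations. For $\lambda=0$ they remain $0$ for the pacemaker. By induction along the backbone, they tend to $0$ for all other neurons. Choose $n$ such that they are at most $1/8$ in the window $n$ periods later.

Only finitely many iterations are involved. For small $\lambda$ the numbers are therefore at most $1/4$ in that window, and at most a constant $A'$ in between. If $\eta$ is below a bound independent of $\delta$, induction on the prescribed times shows that (12) stays valid throughout.

Recentering at the pacemaker moves $c$ by at most $\eta/4$, so the new spread is at most $\eta/2$. Repeating this, the spreads decay geometrically, the shifts converge geometrically, and all deviations from the first shift stay below $(A'+1)\eta$.

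By Step 3, every trajectory has a window of sufficiently small spread. This gives part 1 of Definition 1. A small perturbation of the periodic solution gives small deviations in a first window, because the pulses in role (e) are strictly supra-threshold and all others are subthreshold and away from firing times. This gives part 2. ∎

**Remark 6.** For leaky integrate-and-fire neurons, $e^{-\gamma H_\varepsilon(\phi)}=e^{-\gamma\phi}-\gamma\varepsilon/I$, and (4) reduces to $\psi\mapsto H_\varepsilon(\psi)$ in every state. In role (b) one may then use $h_j=H_{\varepsilon_j}$ and omit the first condition in (5), since (9) and (10) hold directly. For given links and given $P$, the remaining conditions are linear in the couplings, as are those of [1].

### 3.3 Explicit analytical solutions

We now solve the extended constraints. Two criteria are needed.

**Criterion 7 (clock neuron).** The neuron fires once per period, $\tau_{ll}<\min\{\Theta_l,T\}$, and $\Theta_l-B_l+\tau_{ll}>T$.

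These are the conditions of [1, Sec. 3.3]. There, $\tau_{ll}<T$ is arranged by reducing delays modulo $T$. For attraction it is a real restriction, see Section 3.4.

**Criterion 8.** The neuron's prescribed inter-spike intervals are at least $d_l$, where either $\tau_{ll}<\min\{\Theta_l,d_l\}$ or $d_l>\Theta_l$.

In the first case we tune the neuron to $P=(\tau_{ll}+\min\{\Theta_l,d_l\})/2$. Otherwise we leave it untuned. In both cases $\tau<P\le\Theta$, $P<d_l$ and $S\ge0$. We define its *resolution* $w_l$ by

$$g=\frac{P-\tau}{3},\qquad \alpha=\frac{f(1)}{f(-1)}\min_{[-1,1]}|f'|,\qquad \bar q=e^{-\alpha g(d_l-P)/P},\qquad w_l=\frac{(1-\bar q)g}{2}. \tag{13}$$

For a silent neuron put $w_l=\Theta_l/2$. The resolution does not depend on $N$, $T$ or the number of spikes.

**Theorem 9.** *Let the neurons be strictly dissipative, and let $\mathcal G$ contain all self-links. Let $\mathcal C$ be a nonempty set of clock neurons on which $\mathcal G$ has a directed spanning tree. Suppose every neuron $l\notin\mathcal C$ is silent or satisfies Criterion 8. Suppose also that, in the pattern, the links of $\mathcal G$ from $\mathcal C$ deliver a pulse to each such $l$ in every closed interval of length $w_l$.*

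*Then there is an attracting network on $\mathcal G$ in which all non-coincident links between different neurons are present. If no link of $\mathcal G$ is coincident, the attracting networks contain a nonempty, relatively open subset of the admissible networks on $\mathcal G$, and this subset is a manifold of dimension $|\mathcal G|-M$.*

*Proof.* We construct a backbone and then add the remaining links.

*Clock neurons.* By Criterion 7 and (3), each can be tuned to every $P$ near $T$. The root of the tree becomes the pacemaker. Each other clock neuron takes its input from its parent.

If that link is not coincident, its pulse arrives a time $x^*\in(0,T)$ after the spike. At $\varepsilon=0$ we have $E=0$ and $\partial_\varepsilon E(x^*)<0$. For $P$ slightly below $T$, the equation $E(x^*)=T-P$ thus has a solution $\varepsilon<0$ that tends to $0$ as $P\to T$. The slope of $E$ tends uniformly to $0$ as well. Hence (7) and $x^*<P$ hold for $P$ close to $T$.

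If the link is coincident, choose first $\varepsilon>0$ and then $P-T>0$ small enough for (8). This is possible because $\sigma$ and $\kappa$ are positive and continuous at $P=T$. The pulse finds $\psi=\Theta-(P-T)$ and is strictly supra-threshold, so the spike occurs on time.

*Silent neurons.* For each reception time from $\mathcal C$, use one link of strength $-1$. Since $H_{-1}\le0$, we get $b_{j+1}\le\Theta/2$, which is (6).

Condition (6) also yields a periodic silent solution. The map of the phase over one period is continuous and increasing. Its iterates starting from $\Theta$ decrease, and the corresponding potentials are bounded below as in Step 1. They converge to a fixed point.

*All other neurons.* Consider a prescribed inter-spike interval $(t_k,t_{k+1})$. Pick a reception time $\theta$ from $\mathcal C$ with

$$\theta-t_k\in[\tau+g,\ \tau+g+w_l].$$

The anticipated phase there is $y_k=R+\theta-t_k\in[S+g,S+g+w_l]$. As $\Theta=S+3g$,

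$$y_k-R\ge g,\qquad \Theta-y_k\ge g,\qquad |y_{k+1}-y_k|\le w_l. \tag{14}$$

We hold the neuron near this value during the interval $[\theta,\theta+t_{k+1}-t_k-P)$, which ends before $t_{k+1}$. The reception times from $\mathcal C$ cut it into pieces of lengths $\ell\le w_l$. At the start of each piece use one link, of strength

$$\varepsilon=U(y_k-\ell)-U(y_k). \tag{15}$$

Each clock neuron fires once per period, so no link is assigned twice.

Every such pulse finds the value $y_k$ and lowers it to $y_k-\ell\ge S$. This is the first condition in (5). The retardations sum to $t_{k+1}-t_k-P$, so the next spike occurs at $t_{k+1}$.

It remains to check the test sequences. From (15) and $S\ge0$ we have $f(1)\ell\le|\varepsilon|<1$. By (2), on $[S,\Theta]$,

$$D_\varepsilon'=\frac{f(V+\varepsilon)-f(V)}{f(V+\varepsilon)}\ge\alpha\ell .$$

For $x\in[R,\Theta]$ we also have $|\max\{x,S\}-y_k|\ge(g/P)|x-y_k|$, because $y_k-S\ge g$ and $|x-y_k|\le P$. Each pulse therefore preserves the sign of a test sequence's deviation from the pattern and multiplies its size by at most $1-\alpha g\ell/P$.

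If the test sequences lie in $[R,\Theta]$ at the first pulse of the interval, they thus lie in $(R,\Theta)$ at its later pulses. Over the whole interval their deviations are multiplied by at most $\bar q$. By (13) and (14), at the first pulse of the next interval they satisfy

$$a\ge y_{k+1}-\bar q(y_k-R)\ge R-w_l+(1-\bar q)g>R,$$

$$b\le y_{k+1}+\bar q(\Theta-y_k)\le\Theta+w_l-(1-\bar q)g<\Theta.$$

Induction over $k$ gives (5). We have constructed a backbone.

*Remaining links.* Keep the unused coincident links at zero, and give the other unused links small negative strengths. Near the backbone, the silence conditions, the periodic silent solutions and the triggered spikes persist. Admissibility then reduces to one $C^1$ firing equation for each spike per period in roles (a), (b) and (d).

Each equation contains a coupling that occurs in no other. In role (a) it is the self-coupling, in role (d) the link from the parent, and in role (b) one of the links (15) of that interval. By (2), the derivative with respect to this coupling is nonzero. The implicit function theorem expresses these couplings as $C^1$ functions of all others near the backbone. The resulting networks are $\delta$-modifications, and Theorem 5 applies.

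If no link is coincident, there are exactly $M$ equations. Closeness to the backbone and negativity of the additional couplings are open conditions. This gives the last statement. ∎

### 3.4 A note on the assumptions

Some restriction on the rise functions is unavoidable. If every $f_l$ is constant, each $H_\varepsilon$ is a translation. Consider a simple pattern with $N\ge2$, no coincident links and no simultaneous receptions. In any admissible network, slightly shifting one neuron's spike train gives another periodic solution. No admissible network is attracting.

The condition $\tau_{ll}<T$ cannot be dropped either. Take a single leaky integrate-and-fire neuron with

$$T<\tau_{ll}<\min\{2T,\Theta\},\qquad \chi:=e^{\gamma(\Theta-T)}>2.$$

Exactly one self-coupling yields regular firing with period $T$. Near that solution,

$$s_{k+1}=s_{k-1}+\tau_{ll}+\Theta-H_{\varepsilon_{ll}}(s_{k-1}+\tau_{ll}-s_k),$$

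and $H'_{\varepsilon_{ll}}=\chi$ on the solution. To first order, deviations of the inter-spike interval are multiplied by $\chi-1>1$. The only admissible network is unstable.

## 4 Imposing a connectivity: Which graphs permit global attraction?

For simple patterns no density of input is needed, and the answer is exact.

**Theorem 10.** *Consider any simple pattern, degenerate or not, of strictly dissipative neurons satisfying Criterion 7. Let $\mathcal G$ contain all self-links. An attracting network on $\mathcal G$ exists if and only if $\mathcal G$ contains a directed spanning tree.*

*Proof.* Sufficiency is Theorem 9 with $\mathcal C=\{1,\dots,N\}$.

If there is no spanning tree, $\mathcal G$ has two strongly connected components that receive no links from outside. In any admissible network both evolve autonomously. Start them on the periodic solution with time shifts that differ modulo $T$. The difference persists, so the trajectory approaches no common shift of the pattern. ∎

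Suppose all links are allowed and none is coincident. Then Theorem 9 gives a manifold of attracting networks of dimension $N(N-1)$. This is the dimension obtained in [1] for invariance alone.

## 5 Designing with few clock neurons

Does Theorem 9 cover typical patterns in large networks? In this section all links are allowed, and the delays between different neurons are arbitrary positive numbers. Let $w$ be a lower bound for the resolutions and put $\mu=\lceil2T/w\rceil$.

Divide the period into $\mu$ equal arcs. Every interval of length $w$ contains a whole arc. It therefore suffices that each neuron receives a clock pulse in each arc.

**Corollary 11.** *Let $N\ge2$ strictly dissipative neurons satisfy $\tau_{ll}<\min\{\Theta_l,d\}$ and $\Theta_l-B_l+\tau_{ll}>T$, where $d\le T$. Let $w$ be the smallest resolution (13) for $d_l=d$. Draw the spike trains independently, each from a shift-invariant distribution on $T$-periodic trains with inter-spike intervals at least $d$. Suppose each neuron fires exactly once per period with probability at least $p$.*

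*Then, with probability at least $1-N\mu e^{-p(N-1)/\mu}$, the pattern has a manifold of attracting networks of dimension $N^2-M$.*

*Proof.* Let $\mathcal C$ consist of all neurons that fire once. For a fixed target and arc, each other neuron independently belongs to $\mathcal C$ and delivers its pulse in that arc with probability at least $p/\mu$. Take a union bound over the $N\mu$ pairs. Silent neurons are covered because $w\le\Theta_l/2$.

Almost surely no link between different neurons is coincident. No self-link is coincident, since $\tau_{ll}<d$. Theorem 9 applies. ∎

For fixed $p>0$ and $w$, the probability tends to one if $T=o(N/\ln N)$. If a pattern lacks clock neurons, we can add them. An *auxiliary neuron* is an added clock neuron whose spike time we may choose. Its delays are still given.

**Theorem 12.** *Let all neurons be strictly dissipative.*

1. *Take any pattern of $N$ neurons, each silent or satisfying Criterion 8. Given $n>\mu\ln(N\mu)$ auxiliary neurons, their spike times can be chosen so that the enlarged pattern has an attracting network.*
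2. *Let $T=3\nu$ with an integer $\nu\ge2$, let $N\ge\nu^4$, and let $n\le(T/12)\ln N$. For $N$ identical neurons with $\Theta=1$ and $\tau_{ll}=1/2$, there are a pattern with $d_l=1$ and delays such that no choice of spike times for $n$ auxiliary neurons yields even an admissible network.*

*Proof.* For part 1, draw the auxiliary spike times independently and uniformly. The probability that some arc at some original neuron receives no auxiliary pulse is at most $N\mu e^{-n/\mu}<1$. Apply Theorem 9 with $\mathcal C$ the set of auxiliary neurons.

For part 2, let every original neuron fire at $0$, $1$ and $3$ modulo $T$, and let all delays among them equal $1/2$. Suppose one of them receives no auxiliary pulse in $[0,3)$. It is reset at times $0$ and $1$, and each time it receives the same summed pulse half a unit later. Having fired at $1$, it must also fire at $2$, which violates the pattern.

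We choose the delays so that such a neuron always exists. Index the cells $[3i,3i+3)$ by $i\in\mathbb Z_\nu$. Let the delay from auxiliary neuron $j$ to neuron $l$ be $3v_{lj}$, with the $v_{lj}$ independent and uniform in $\{1,\dots,\nu\}$. If neuron $j$ fires in cell $i_j$, its pulse reaches $l$ in cell $i_j+v_{lj}$.

For fixed $(i_1,\dots,i_n)$, each neuron independently receives no auxiliary pulse in cell $0$ with probability

$$(1-1/\nu)^n\ge e^{-2n/\nu}\ge N^{-1/2}.$$

So the probability that some choice of cells supplies all $N$ neurons is at most $\nu^ne^{-\sqrt N}$. With $z=(\ln N)/4$ we have $\nu\le e^z$ and $n\le\nu z$. Hence

$$n\ln\nu\le e^zz^2<e^{2z}=\sqrt N.$$

The probability is less than one, and suitable delays exist. ∎

In the example of part 2 the resolution is a constant, so part 1 uses $O(T\ln N)$ auxiliary neurons. In this worst case, invariance and global attraction need the same number of auxiliary neurons up to a constant factor.

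## 6 A short design recipe

1. Select clock neurons and a directed spanning tree among them.
2. For every other neuron, compute $w_l$ and check that the clock pulses are sufficiently dense. If not, add auxiliary neurons.
3. Tune the root to period $T$ by (3). Attach the other clock neurons using (7) or (8).
4. Give silent neurons clock input of strength $-1$. Set the couplings onto the remaining neurons by (3) and (15).
5. If more links are wanted, add non-coincident ones with weak inhibition and solve the firing equations again.

## 7 Conclusions

### 7.1 Summary

For strictly dissipative neurons, we extended the invariance constraints of [1] by conditions that make the pattern attract every initial state. With suitable self-interactions and sufficiently dense clock input, these conditions have explicit solutions, including for silent neurons and irregular trains of many spikes. For simple patterns under Criterion 7, with self-links allowed, a directed spanning tree is necessary and sufficient.

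### 7.2 Open problems

The conditions of Theorem 5 are sufficient. Unlike the description of admissible networks in [1], they do not describe all attracting networks. The feedback they permit is weak, and we have not estimated its allowed size $\delta$. Our construction also needs a neuron that fires once per period. It remains open which patterns without such a neuron can be made globally attracting without enlarging the network.
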